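# A Short Convergence Proof for a Filter Active-Set Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem for FASTr, the filter method of Friedlander, Gould, Leyffer, and Munson. For twice continuously differentiable problems and bounded iterates, the theorem says that feasibility restoration fails, a KKT point is found, or some accumulation point is a Fritz John point. Our proof uses one inequality for the regularized subproblem and one fixed threshold for the filter. We make explicit three conditions that the original proof uses but the original statement omits: the sufficient-decrease constant is positive, the Hessian approximations are bounded, and restoration is entered neither prematurely nor never. Examples show that the statement is false if any one of them is dropped. We also give computable restoration tests that meet the third condition.

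**Keywords:** Filter methods, global convergence, regularized linear programs, Fritz John points.

**AMS-MSC:** 90C30, 90C55, 65K05.

## 1 Introduction

This paper concerns the nonlinear program

$$
(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c_i(x)\ge 0,\quad i=1,\dots,m,
$$

with twice continuously differentiable $f$ and $c_i$. The method FASTr of Friedlander, Gould, Leyffer, and Munson [5] predicts the active set of $(P)$ from a regularized linear program (RLP), accelerates with an equality-constrained quadratic program (EQP), and judges steps with a filter [2]. Its main convergence result is Theorem 3.9 of [5].

The proof in [5], the only one we know, follows Fletcher, Leyffer, and Toint [3] and Chin and Fletcher [1]; see also [4]. It rests on eight preliminary results, three of which appeal to [1] or [3]. These bound the RLP multipliers, trace the RLP solution path, relate the RLP to a trust-region problem, and show that the predicted reduction is monotone. The main argument then has two cases, according to whether the filter is augmented finitely or infinitely often. The second case follows a shrinking range of parameters along a subsequence of record-low filter entries.

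Two observations remove most of this work. First, comparing the RLP solution with a single feasible point bounds the step length and the predicted reduction at once. No multipliers, solution path, or monotonicity are needed. Second, if no accumulation point is a Fritz John (FJ) point, compactness makes all local constants uniform. One fixed threshold then serves for the whole run, and no filter entry can be the first to fall below it. The second case therefore never arises. The resulting proof has four lemmas of a few lines each and invokes no result from the literature on filters.

Several ingredients are borrowed. Locating an acceptable parameter between the orders $h$ and $\sqrt{\tau}$, where $h$ is the constraint violation and $\tau$ is the least violation in the filter, is the idea of [3]. Lemma 3.1 is a form of the filter lemma of [1]; see also [7]. Treating active and inactive constraints by one inequality goes back to Topkis and Veinott [10], and comparison with a feasible point is standard for gradient projection. The closest antecedent of our threshold argument is the fact that a filter is eventually not augmented near a nonstationary point, which appears in [6, 9, 11]. The frameworks [6, 9] have short proofs, but they update the filter differently and assume an efficiency condition on the step, which must be verified separately for each method. The streamlined analysis in [8] replaces the filter by a funnel, and so concerns another algorithm.

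One qualification is needed. Read literally, Theorem 3.9 of [5] is false. Its proof uses a positive sufficient-decrease constant, bounded Hessian approximations, and a restoration test that fires at the right time. The statement includes none of these, and each of the three restoration tests printed in [5] can fail when used alone. We list these conditions as **A3** and **A4** and prove the full conclusion under them. No constraint qualification is assumed, and the EQP step and the restoration procedure are arbitrary.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4, which the proof does not use, gives tests satisfying **A4** and the counterexamples. Section 5 concludes.

We write $g=\nabla f$, and $A$ for the matrix with columns $a_i=\nabla c_i$. The constraint violation is $h(x)=\max\{0,-c_1(x),\dots,-c_m(x)\}$. Norms are Euclidean, $e$ is the vector of ones, and a subscript $k$ indicates evaluation at the iterate $x_k$.

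## 2 The Algorithm

We describe the method of [5, Figure 4]. Its constants are $0<\gamma<\beta<1$, $\delta>0$, $u>0$, $\sigma\in[0,1)$, and $0<\mu_{\min}\le\mu_{\max}$.

### 2.1 The Regularized LP and the Trial Steps

For $\mu>0$, the subproblem at $x$ is

$$
(\mathrm{RLP}(x,\mu))\qquad \underset{d}{\text{minimize}}\ \ \mu g(x)^Td+\tfrac12\|d\|^2\qquad\text{subject to}\quad c(x)+A(x)^Td\ge0 .
$$

If it is consistent, it has a unique solution $d_{LP}$, and $d_{LP}=0$ means that $x$ is a KKT point. Given a Hessian approximation $H$, the linear and Cauchy predicted reductions are

$$
\Delta l=-g(x)^Td_{LP},\qquad 
\Delta q_C=\max_{0\le\alpha\le1}\Big(\alpha\,\Delta l-\tfrac12\alpha^2d_{LP}^THd_{LP}\Big)\ \ge 0 .
$$

A second trial step $d_{QP}$ minimizes $g(x)^Td+\frac12d^THd$ with the constraints active at $d_{LP}$ held as equalities. Our proof uses no property of $d_{QP}$; it may be any vector, or absent.

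### 2.2 Globalization and the Filter

A point with values $(h,f)$ is *acceptable* to the pair $(h_j,f_j)$ if

$$
h\le\beta h_j\qquad\text{or}\qquad f\le f_j-\gamma h. \tag{2.1}
$$

The filter is a list of pairs. It starts with $(u,-\infty)$, which imposes the upper bound $h\le\beta u$. Deleting dominated entries does not change the set of points acceptable to all entries, so we regard entries as permanent.

At iteration $k$, a trial step $d$ with actual reduction $\Delta f=f_k-f(x_k+d)$ *passes* if $x_k+d$ is acceptable to every filter entry and to $(h_k,f_k)$, and

$$
\Delta l<\delta h_k^2\qquad\text{or}\qquad \Delta f\ge\sigma\min\{\Delta q_C,\Delta l\}. \tag{2.2}
$$

### 2.3 Feasibility Restoration

Restoration is entered when the RLP is inconsistent, or when a *restoration test* signals that further reduction of $\mu$ is pointless. The pair $(h_k,f_k)$ is added to the filter. An arbitrary procedure then seeks a point $x_{k+1}$ that is acceptable to every entry and has a consistent RLP. The report [5] suggests several tests. We allow any rule that satisfies **A4** below.

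### 2.4 Algorithm Statement

```
for k = 0, 1, 2, ...
   choose μ in [μ_min, μ_max]
   repeat
      if RLP(x_k, μ) is inconsistent or the restoration test fires then
         add (h_k, f_k) to the filter; obtain x_{k+1} by restoration
      else
         compute d_LP; if d_LP = 0, stop at a KKT point
         choose H and compute d_QP
         if d = d_QP or, failing that, d = d_LP passes then
            x_{k+1} = x_k + d
            if Δl < δ h_k^2, add (h_k, f_k) to the filter
         else
            μ = μ/2
   until x_{k+1} is defined
```

*Figure 1: The algorithm FASTr.*

An iteration is *h-type* if it adds an entry to the filter and *f-type* otherwise. As in Figure 4 and the convergence proof of [5], $\mu$ is reduced by halving. The assignment "$\Delta l_k=\Delta q$" in that figure is read as $\Delta l_k=\Delta l$, in agreement with [5, §2.4].

## 3 Convergence Analysis

As in [5, (3.7)], a feasible point $x$ is an *FJ point* if no vector $s$ satisfies $g(x)^Ts<0$ and $a_i(x)^Ts>0$ for all $i$ with $c_i(x)=0$. The first two assumptions are those of [5].

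**A1** $f$ and $c$ are twice continuously differentiable.

**A2** All iterates lie in a compact set $X$.

The other two are used there without being listed.

**A3** $\sigma>0$, and $\|H\|\le B$ for a constant $B>0$ and all matrices $H$ used.

**A4** (i) The restoration test never fires at a feasible iterate. At an infeasible iterate it fires once $\mu$ is small enough. (ii) Each feasible non-FJ point has a neighborhood and a constant $\kappa>0$ such that, for $x_k$ in this neighborhood, the test fires only if $\mu\le\kappa h_k$.

In [5], $\sigma>0$ is used to bound $\Delta f_k$ from below, and the bound on $H$ appears in Lemma 3.8. Part (i) of **A4** is used in (2.5) and Lemma 3.5 there. Part (ii) is the step in which halving is taken to reach the interval (3.25) without restoration intervening. The simplest test satisfying **A4** is $\mu\le h_k$.

The algorithm can end in two ways.

**OR** A restoration phase fails to return a point.

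**OK** The algorithm stops at a KKT point.

Let $G>0$ bound $\|g\|$ on $X$. By **A1** and **A2**, there is $M>0$ such that the first-order Taylor remainders of $f$ and of each $c_i$ are at most $M\|d\|^2$ in absolute value whenever $x\in X$ and $\|d\|\le2G\mu_{\max}$.

We say that $x$ *has margin* $\epsilon>0$ if some $s$ satisfies

$$
\|s\|\le1,\qquad g(x)^Ts\le-\epsilon,\qquad c(x)+A(x)^Ts\ge\epsilon e. \tag{3.1}
$$

At a feasible non-FJ point, a small multiple $s$ of the direction in the definition has $\|s\|\le1$, $g^Ts<0$, and $c+A^Ts>0$. By continuity, there is a neighborhood of that point in which (3.1) holds for all sufficiently small $\epsilon$.

### 3.1 Preliminary Lemmas

Throughout this subsection **A1** and **A2** hold and $0<\mu\le\mu_{\max}$. We begin with a property of the test (2.1).

**Lemma 3.1** *Let $(h_j,f_j)$ be a bounded sequence of pairs with $h_j\ge0$, each acceptable to its predecessor. If $f_j$ converges, then $h_j\to0$.*

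**Proof.** By (2.1), $h_{j+1}\le\max\{\beta h_j,\ (f_j-f_{j+1})/\gamma\}$. Hence $\limsup h_j\le\beta\limsup h_j$. □

The next lemma says when the RLP step passes. Its hypothesis (3.2) states that the optimal value of the RLP is nonpositive.

**Lemma 3.2** *Suppose that every filter entry has $h_j\ge\tau>0$ and that the solution $d$ of $\mathrm{RLP}(x_k,\mu)$ satisfies*

$$
\|d\|^2\le2\mu\,\Delta l. \tag{3.2}
$$

*If $4M\mu\le1-\sigma$ and $4MG^2\mu^2\le\beta\tau$, then $d$ passes.*

**Proof.** Since $\Delta l\le G\|d\|$, inequality (3.2) gives $\|d\|\le2G\mu$. Because $d$ satisfies the linearized constraints,

$$
h(x_k+d)\le M\|d\|^2\le4MG^2\mu^2\le\beta\tau .
$$

Thus $x_k+d$ is acceptable to every entry. Using $\gamma<1$ and (3.2) again,

$$
\Delta f-\gamma h(x_k+d)\ \ge\ \Delta l-2M\|d\|^2\ \ge\ (1-4M\mu)\Delta l\ \ge\ \sigma\Delta l\ \ge\ 0 .
$$

This gives both (2.2) and acceptability to $(h_k,f_k)$. □

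It follows that the algorithm is well defined.

**Lemma 3.3** *Under* **A4**(i), *every filter entry has $h_j>0$, and $\mu$ is halved only finitely often in each iteration.*

**Proof.** Suppose $h_k=0$. Then $d=0$ is feasible in the RLP, so (3.2) holds for every $\mu$, and $\Delta l\ge0=\delta h_k^2$. The restoration test does not fire, so this iteration adds no entry. This proves the first claim. The current filter is finite, so Lemma 3.2 applies with some $\tau>0$ and ends the inner loop when $\mu$ is small. If instead $h_k>0$, then **A4**(i) ends the loop. □

The last lemma contains all that we need about the RLP near a non-FJ point.

**Lemma 3.4** *If $x$ has margin $\epsilon\le1/\mu_{\max}$ and $\mu\ge h(x)/\epsilon^2$, then $\mathrm{RLP}(x,\mu)$ is consistent, and its solution $d$ satisfies*

$$
\|d\|^2+\epsilon^2\mu^2\le2\mu\,\Delta l. \tag{3.3}
$$

**Proof.** For $s$ as in (3.1) and $0\le\lambda\le1$,

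$$
c+A^T(\lambda s)=(1-\lambda)c+\lambda(c+A^Ts)\ge(\lambda\epsilon-h)e. \tag{3.4}
$$

Taking $\lambda=\epsilon\mu$ shows that $\epsilon\mu s$ is feasible. Comparing objective values at $d$ and at $\epsilon\mu s$ gives

$$
-\mu\Delta l+\tfrac12\|d\|^2\le-\epsilon^2\mu^2+\tfrac12\epsilon^2\mu^2. \qquad\square
$$

### 3.2 Main Convergence Result

The proof fixes a threshold $\tau$ below which every late iteration is f-type. The filter then stops growing, and $f$ eventually falls by a fixed amount at every iteration.

**Theorem 3.5** *Let* **A1**–**A4** *hold. Then* **OR** *occurs, or* **OK** *occurs, or the iterates of FASTr have an accumulation point that is an FJ point of $(P)$.*

**Proof.** Suppose that none of the three alternatives holds. By Lemma 3.3, the sequence of iterates is infinite.

*Step 1: Uniform constants.* There are an index $K$ and a positive $\epsilon<\min\{1,1/\mu_{\max}\}$ such that, whenever $k\ge K$ and $h_k\le\epsilon$,

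$$
x_k\text{ has margin }\epsilon,\quad\text{and the restoration test does not fire for }\mu>h_k/\epsilon. \tag{3.5}
$$

Otherwise, for every large $j$ there is $k_j\ge j$ with $h_{k_j}\le1/j$ at which (3.5) fails for $\epsilon=1/j$. The points $x_{k_j}$ have an accumulation point, which is feasible and, by supposition, not FJ. In a neighborhood of it, (3.1) and **A4**(ii) give (3.5) for all small $\epsilon$, a contradiction.

*Step 2: The threshold.* Put $\tau=t^{3/2}$, so that $\tau/t\to0$ and $t^2/\tau\to0$ as $t\downarrow0$. Fix $t\in(0,\mu_{\min}]$ so small that

$$
\tau\le\min\{\epsilon,\ \epsilon^2t\},\qquad \delta\tau^2\le\tfrac12\epsilon^2t,\qquad 8Mt\le1-\sigma,\qquad 16MG^2t^2\le\beta\tau, \tag{3.6}
$$

and that all entries present at the start of iteration $K$ have $h_j\ge\tau$. The last requirement can be met by Lemma 3.3.

Consider an iteration $k\ge K$ with $h_k\le\tau$ at whose start all entries have $h_j\ge\tau$. Every $\mu\in[t,\mu_{\max}]$ satisfies $\mu\ge h_k/\epsilon^2$ and $\mu>h_k/\epsilon$. By (3.5) and Lemma 3.4, restoration is not entered at such a $\mu$, and

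$$
\|d_{LP}\|^2\le2\mu\,\Delta l,\qquad \Delta l\ge\tfrac12\epsilon^2t\ge\delta h_k^2. \tag{3.7}
$$

If also $\mu\le2t$, then $d_{LP}$ passes by Lemma 3.2 and (3.6). Halving starts from $\mu\ge t$ and cannot skip the interval $[t,2t]$. The iteration therefore ends with $\mu\ge t$, satisfies (3.7), and is f-type.

Consequently, no entry ever has $h_j<\tau$, because the first iteration to add one would be f-type. Hence

$$
\text{every iteration }k\ge K\text{ with }h_k\le\tau\text{ satisfies (3.7) at its final }\mu. \tag{3.8}
$$

*Step 3: The contradiction.* Each entry added to the filter is acceptable to all earlier ones. If infinitely many were added, Lemma 3.1 would apply to a subsequence on which $f_j$ converges, contradicting $h_j\ge\tau$. So all late iterations are f-type. On these, $\Delta l\ge\delta h_k^2\ge0$, and (2.2) gives

$$
f_k-f_{k+1}\ge\sigma\min\{\Delta q_C,\Delta l\}\ge0 .
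$$

Thus $f_k$ converges. Each late iterate is acceptable to its predecessor, so Lemma 3.1 gives $h_k\to0$. By (3.8), the inequalities (3.7) hold for all large $k$. With $\alpha=\min\{1,1/(2B\mu_{\max})\}$, they yield

$$
\Delta q_C\ge\alpha\Delta l-\tfrac12\alpha^2B\|d_{LP}\|^2\ge\alpha(1-\alpha B\mu_{\max})\Delta l\ge\tfrac12\alpha\Delta l .
$$

Therefore $f_k-f_{k+1}\ge\frac14\sigma\alpha\epsilon^2t>0$ for all large $k$, which contradicts the convergence of $f_k$. □

## 4 Properties of the Restoration Test and the Assumptions

We show here that **A4** is easy to enforce and that **A3** and **A4** cannot be omitted.

Suppose the RLP at $x_k$ is consistent, and write $d(\mu)$ for its solution. This is the projection of $-\mu g_k$ onto the linearized feasible set. It is therefore continuous for $\mu\ge0$, and $d(0)$ is the feasible step of least norm. The three restoration tests in [5] are the following.

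**T1** The active set of the RLP changes as soon as $\mu$ is decreased [5, Figure 4].

**T2** The active set of the RLP is constant on $(0,\mu]$ [5, §§2.6 and 5].

**T3** $\|d(\mu/2)\|\ge0.99\,\|d(\mu)\|$ [5, §3.1].

### 4.1 Tests That Satisfy A4

Test (b) below expresses the stated aim of [5, §2.5], which is to enter restoration when reducing $\mu$ can no longer change the step much. Test (c) combines two of the printed tests.

**Proposition 4.1** *Under* **A1** *and* **A2**, *each of the following tests satisfies* **A4**:

(a) *$\mu\le\theta h_k$, for a constant $\theta>0$;*

(b) *$\|d(\mu)\|<\theta\|d(0)\|$, for a constant $\theta>1$;*

(c) *$d(\mu)\ne0$, and both* **T2** *and* **T3** *hold.*

**Proof.** Case (a) is immediate.

For (b), part (i) follows from continuity, since $d(0)=0$ exactly when $h_k=0$. Near a feasible non-FJ point, the iterates have a common margin $\epsilon\le1/\mu_{\max}$, and $h_k\le\epsilon$. Taking $\lambda=h_k/\epsilon$ in (3.4) gives $\|d(0)\|\le h_k/\epsilon$. If the test fires at some $\mu\ge h_k/\epsilon^2$, then (3.3) gives

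$$
\tfrac12\epsilon^2\mu\le\Delta l\le G\|d(\mu)\|\le G\theta h_k/\epsilon .
$$

So part (ii) holds with $\kappa=\max\{\epsilon^{-2},\,2G\theta\epsilon^{-3}\}$.

For (c), **T2** implies that $d(\nu)$ is the projection of $-\nu g_k$ onto one fixed affine set for $0\le\nu\le\mu$. Thus $d(\nu)=d(0)+\nu w$ with $w\perp d(0)$, and

$$
\|d(\mu/2)\|^2=\tfrac34\|d(0)\|^2+\tfrac14\|d(\mu)\|^2 .
$$

With **T3** and $d(\mu)\neq0$, this gives $\|d(\mu)\|<1.02\,\|d(0)\|$. So (c) fires only when (b) fires with $\theta=1.02$.

It remains to show that (c) fires for small $\mu$ when $h_k>0$. In that case $d(\mu)\to d(0)\ne0$, which gives **T3**. For a fixed active set, the optimality conditions of the RLP are linear in $\mu$, $d$, and the multipliers. The values of $\mu$ that share an active set therefore form an interval. There are finitely many active sets, so **T2** holds for small $\mu$. □

### 4.2 Failure of Convergence without A3 or A4

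In the following examples, **A1** and **A2** hold, neither **OR** nor **OK** occurs, and no accumulation point is an FJ point.

**Example 4.2 (T1, T2, or T3 alone).** With $x=(\xi,\eta)$, minimize $\frac12\xi^2$ subject to $\xi\ge-3$ and $\eta\ge0$. Let $x_k=(1,-h_k)$ with $h_k=\beta^kh_0$, where $0<h_0\le\beta u$ and $\delta h_0^2\le3$. Then

$$
d(\mu)=(-\min\{\mu,4\},\ h_k).
$$

If $\mu$ is always reset to $4$, $3$, or $8$, then **T1**, **T2**, or **T3**, respectively, fires at every iteration. Restoration may return $x_{k+1}$, which is acceptable to all entries and has a consistent RLP. The iterates converge to $(1,0)$, and the direction $s=(-1,1)$ shows that this is not an FJ point.

Applying the test only after a rejected trial does not help. With $H=I/\mu$ we have $d_{QP}=d_{LP}$. For all three values of $\mu$, this step has $\Delta l\ge\delta h_k^2$ and $\Delta f<0$, so it is rejected.

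**Example 4.3 ($\sigma=0$, or unbounded $H$).** Minimize $\frac12x^2$ subject to the inactive constraint $1\ge0$. Start from $x_0=1$ and use test (a), which never fires.

If $\sigma=0$, take $\mu=2$ and $H=\frac12$. The step $d_{QP}=-2x_k$ has $\Delta f=0$ and passes, so $x_k=(-1)^k$.

If $\sigma>0$, take $\mu=1$ and $H=2^{k+1}$ at iteration $k$. The step $d_{QP}=-x_k/H$ has $\Delta f\ge x_k^2/(2H)=\Delta q_C$ and passes. Hence $x_{k+1}=(1-2^{-k-1})x_k$, and the iterates converge to a positive limit.

In both cases the only FJ point, $x=0$, is not an accumulation point.

## 5 Conclusions

Under **A1**–**A4**, the global convergence of FASTr follows from the comparison inequality (3.3), a Taylor estimate, and a fixed lower bound on the violation of the filter entries. The multipliers and the solution path of the RLP play no part. Nor is a separate stationarity argument needed for runs with infinitely many h-type iterations.

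The analysis also bears on implementations. None of the restoration tests printed in [5] guarantees convergence by itself. Under **A1**–**A3**, the conclusion of the theorem does hold for the conjunction of **T2** and **T3** at nonzero steps, and for the simpler test $\mu\le\theta h_k$.
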